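# A Short Proof of the Rate of Social Learning in Distributed Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper revisits the learning rule of Lalitha, Sarwate and Javidi, in which the nodes of a network alternate a local Bayesian update with an averaging of log-beliefs. We give a short proof that every node rejects every wrong hypothesis exponentially fast, at a rate equal to the influence-weighted sum of the local Kullback–Leibler divergences. After a deterministic shift, a small exponential moment of the log-belief ratios contracts at every step. The proof uses no convergence theorem for the powers of the weight matrix, no law of large numbers and no concentration inequality. It covers periodic networks without a separate case.**

**The conference statement of the theorem multiplies this rate by a further factor, and in that form it is false. We prove the theorem with the exact rate, so no stronger exponent is possible.**

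## I. Introduction

If a community as a whole has enough evidence to dismiss a rumor, how quickly does each member stop believing it? The average opinion is easy to follow, since it accumulates evidence much as a single observer would. An individual is harder to follow. She may observe nothing useful herself, and the evidence of others reaches her late and along many paths.

Lalitha, Sarwate and Javidi [1] studied this question for nodes that apply Bayes' rule to private observations and then average their neighbors' log-beliefs using a stochastic matrix $W$. Their main theorem says that each node's belief in a wrong hypothesis vanishes exponentially fast. The exponent stated there is a weighted sum $K$ of local divergences, multiplied by a factor depending on $W$. That factor is incorrect, as we show in Section IV. The true exponent is $K$, as in the journal version [2, Theorem 1], and this is the form that we prove. A textbook treatment is [3, Theorem 5.2].

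The proofs known to us expand the log-belief ratio as a sum of past log-likelihood ratios weighted by powers of $W$. They must then control both the powers and the random sum. Lalitha et al. [2] use the convergence theorem for Markov chains, along residue classes when $W$ is periodic, and the strong law of large numbers. Kayaalp et al. [4, Section III-A] give the briefest account we know. It is a summary for aperiodic $W$, which replaces the powers by their limit without estimating the error. Shahrampour et al. [5] and Nedić et al. [6] treat closely related rules by combining a mixing estimate with a concentration inequality.

Closest to our method are arguments based on exponential moments, which go back to Chernoff [7]. Bajović et al. [8] use such moments to study large deviations on directed networks. Nedić et al. [9] combine the Markov and Jensen inequalities with a mixing estimate to obtain rates in terms of Hellinger distances. Tsiligkaridis [10] forms a fractional-moment martingale from the network average. He passes to individual nodes through a mixing bound that requires aperiodicity and bounded likelihood ratios.

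In this paper we never expand the recursion. We give each node a constant offset, found by solving one linear system, and a single use of convexity then controls all nodes at once. The system is the Poisson equation, a standard device for Markov chains [11, Section 17.4]. Offsets of this kind also appear in Vojnovic's solution of a deterministic log-odds recursion [12]. Neither the rate nor these tools are new. Our contribution is the proof obtained by combining them.

*Notation:* We write $[n]=\{1,\dots,n\}$. Vectors are bold columns, and $\mathbf 1$ is the all-ones vector. The Kullback–Leibler divergence is $D(\cdot\|\cdot)$, and $\mathsf{Ber}(p)$ is the Bernoulli law with mean $p$. Logarithms are natural, with $\log 0=-\infty$, $e^{-\infty}=0$ and $0\cdot(-\infty)=0$.

## II. Problem Statement

There are $n$ nodes and a finite set $\Theta$ of hypotheses, of which $\theta^*$ is true. Node $i$ knows a family of densities $\{f_i(\cdot;\theta):\theta\in\Theta\}$. At each time $t\ge1$ it observes $X_i^{(t)}\sim f_i(\cdot;\theta^*)$, which is independent of everything observed in the network before time $t$. Simultaneous observations at different nodes may be dependent. Node $i$ gives weight $W_{ij}\ge0$ to node $j$, and $j$ is a neighbor of $i$ if $W_{ij}>0$.

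### A. The learning rule

Node $i$ starts from a fixed distribution $q_i^{(0)}$ on $\Theta$. At time $t$ it computes and shares

$$b_i^{(t)}(\theta)=\frac{f_i(X_i^{(t)};\theta)\,q_i^{(t-1)}(\theta)}{\sum_{\theta'}f_i(X_i^{(t)};\theta')\,q_i^{(t-1)}(\theta')}, \tag{1}$$

and then forms the estimate

$$q_i^{(t)}(\theta)=\frac{\exp\big(\sum_j W_{ij}\log b_j^{(t)}(\theta)\big)}{\sum_{\theta'}\exp\big(\sum_j W_{ij}\log b_j^{(t)}(\theta')\big)}. \tag{2}$$

In [1] the rule is printed with $W_{ji}$. We write $W_{ij}$, as in [2], because the definition of neighbors and equation (11) of [1] require it. The Appendix treats the transposed rule.

### B. Mathematical Assumptions

The three assumptions are those of [1].

**Assumption 1.** *$W$ is irreducible and each of its rows sums to one.*

**Fact 1** ([13, Section 2.5])**.** *Under Assumption 1 there is a unique $\mathbf v$ with $\mathbf v^\top W=\mathbf v^\top$ and $\mathbf v^\top\mathbf 1=1$. Its entries are positive.*

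**Assumption 2.** *All likelihood ratios $f_i(\cdot;\theta)/f_i(\cdot;\theta')$ are bounded.*

**Assumption 3.** *For each $\theta\ne\theta^*$, some node $j$ has $D_j(\theta):=D\big(f_j(\cdot;\theta^*)\,\|\,f_j(\cdot;\theta)\big)>0$.*

Define

$$K(\theta,\theta^*)=\sum_{j=1}^n v_jD_j(\theta). \tag{3}$$

Under Assumptions 1 and 3, this lies in $(0,\infty]$ for every $\theta\neq\theta^*$.

## III. Analysis

**Theorem 1.** *Let Assumptions 1 and 3 hold, and let $q_j^{(0)}(\theta^*)>0$ for all $j$. Then almost surely, for every node $i$ and every $\theta\ne\theta^*$,*

$$\limsup_{t\to\infty}\frac1t\log q_i^{(t)}(\theta)\le-K(\theta,\theta^*), \tag{4}$$

*and $q_i^{(t)}(\theta^*)\to1$. If also Assumption 2 holds and $q_j^{(0)}(\theta)>0$ for all $j$, then almost surely*

$$\lim_{t\to\infty}\frac1t\log q_i^{(t)}(\theta)=-K(\theta,\theta^*). \tag{5}$$

*Proof:* Almost surely every $f_i(X_i^{(t)};\theta^*)$ is positive, and hence so is every $q_i^{(t)}(\theta^*)$. Fix $\theta\ne\theta^*$ and put

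$$y_i^{(t)}=\log\frac{q_i^{(t)}(\theta)}{q_i^{(t)}(\theta^*)},\qquad \ell_i^{(t)}=\log\frac{f_i(X_i^{(t)};\theta)}{f_i(X_i^{(t)};\theta^*)}.$$

The normalizing constants in (1) and (2) cancel, leaving

$$\mathbf y^{(t)}=W\big(\mathbf y^{(t-1)}+\boldsymbol\ell^{(t)}\big). \tag{6}$$

Here $\mathbf y^{(0)}$ is deterministic, and $\ell_j^{(t)}$ is independent of $\mathbf y^{(t-1)}$ and distributed as $\ell_j:=\ell_j^{(1)}$.

We claim that any such recursion with $y_j^{(0)}<\infty$ and $\mathbb E\,e^{\ell_j}<\infty$ for all $j$ satisfies

$$\limsup_{t\to\infty}\frac{y_i^{(t)}}t\le\sum_j v_j\,\mathbb E\,\ell_j\quad\text{a.s., for every } i. \tag{7}$$

To prove this, take real numbers $a_j>\mathbb E\,\ell_j$ and set $\bar a=\mathbf v^\top\mathbf a$.

*Step 1: Shift.* If $W\mathbf x=\mathbf x$, then every neighbor of a node maximizing $x_i$ also maximizes it, so $\mathbf x$ is constant by irreducibility. Thus the range of $I-W$ has dimension $n-1$. It lies in the hyperplane $\mathbf v^\perp$, and so equals it. Since $W\mathbf a-\bar a\mathbf 1\in\mathbf v^\perp$, there is a vector $\mathbf h$ with

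$$\mathbf h-W\mathbf h=W\mathbf a-\bar a\mathbf 1. \tag{8}$$

By (6) and (8), the vector $\mathbf z^{(t)}=\mathbf y^{(t)}-t\bar a\mathbf 1-\mathbf h$ obeys

$$\mathbf z^{(t)}=W\big(\mathbf z^{(t-1)}+\boldsymbol\ell^{(t)}-\mathbf a\big). \tag{9}$$

The input now has negative mean at every node.

*Step 2: Contract.* Let $\xi=\ell_j-a_j$. The quotient $(e^{s\xi}-1)/s$ is integrable at $s=1$ and decreases to $\xi$ as $s\downarrow0$. By monotone convergence, its mean is negative for all small $s$. So we can fix $s>0$ with

$$\gamma:=\max_j\mathbb E\,e^{s(\ell_j-a_j)}<1.$$

Each row of $W$ is a probability vector. Hence (9), convexity and independence give

$$\mathbb E\,e^{sz_i^{(t)}}\le\sum_jW_{ij}\;\mathbb E\,e^{sz_j^{(t-1)}}\;\mathbb E\,e^{s(\ell_j-a_j)}\le\gamma\max_j\mathbb E\,e^{sz_j^{(t-1)}}. \tag{10}$$

It follows that $\mathbb E\,e^{sz_i^{(t)}}\le\gamma^t\max_je^{sz_j^{(0)}}$. The series $\sum_te^{sz_i^{(t)}}$ therefore has finite mean and converges almost surely. So for all large $t$ we have $z_i^{(t)}<0$, that is, $y_i^{(t)}<t\bar a+h_i$. Letting each $a_j\downarrow\mathbb E\,\ell_j$ along a sequence proves (7).

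*Conclusion.* Log-likelihood ratios satisfy $\mathbb E\,e^{\ell_j}\le1$ and $\mathbb E\,\ell_j=-D_j(\theta)$. Since $\log q_i^{(t)}(\theta)\le y_i^{(t)}$, (7) gives (4). As $\Theta$ is finite and $K>0$, we get $q_i^{(t)}(\theta^*)\to1$.

Under the additional hypotheses, $\mathbf y^{(0)}$ is finite and each $\ell_j$ is bounded, so (7) also applies to $-\mathbf y^{(t)}$ and $-\boldsymbol\ell^{(t)}$. Thus $y_i^{(t)}/t\to-K(\theta,\theta^*)$. Together with $q_i^{(t)}(\theta^*)\to1$, this is (5). ∎

## IV. Examples

We first compare Theorem 1 with the statement in [1], and then illustrate the proof on a periodic network.

### A. The exponent cannot be improved

With $\overline W_i=\max_jW_{ji}$ and $\underline v=\min_jv_j$, the bound stated in [1] is

$$\limsup_{t\to\infty}\frac1t\log q_i^{(t)}(\theta)\le-\frac{\overline W_i}{\underline v}\,K(\theta,\theta^*). \tag{11}$$

Its right side does not depend on how $\mathbf v$ is normalized. With our normalization the extra factor is at least one, because

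$$\overline W_i\ge\sum_jv_jW_{ji}=v_i\ge\underline v. \tag{12}$$

When the factor equals one, (11) is (4). When it exceeds one, (5) shows that (11) fails almost surely under Assumptions 1–3, for all priors of full support. The factor equals one at every node only if every entry of $W$ is $1/n$, since $\underline v\le1/n$ and the rows sum to one.

The two-node example of [1, Section IV-A] is already a counterexample. It has uniform priors and

$$W=\begin{pmatrix}0.6&0.4\\0.4&0.6\end{pmatrix},$$

which is symmetric, so the order of the indices in (2) does not matter. For $\theta^*=\theta_1$ and $\theta=\theta_2$, the divergences are $D_1=D(\mathsf{Ber}(\frac34)\|\mathsf{Ber}(\frac13))$ and $D_2=0$. The true exponent is $0.5D_1$, while (11) asserts at least $0.6D_1$.

This can be checked without Theorem 1. By (6), the sum $y_1^{(t)}+y_2^{(t)}$ is a random walk with drift $-D_1$, whereas (11) would force a drift of at most $-1.2D_1$.

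The error enters in equations (20) and (21) of [1], where weights are replaced by their minimum or maximum. Those steps need nonnegative summands, but the log-belief ratios are eventually negative.

### B. A network that never mixes

Keep the same observations and priors, and take

$$W=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Assumption 1 holds, but $W^t$ has no limit. The disagreement between the nodes is

$$y_2^{(t)}-y_1^{(t)}=\sum_{\tau=1}^t(-1)^{t-\tau}\ell_1^{(\tau)},$$

whose variance grows linearly in $t$. So the theorem cannot be proved in general by keeping each node within a bounded distance of the network average.

Our proof applies unchanged. For $\mathbf a=(-D_1+\epsilon,\ \epsilon)^\top$ we have $\bar a=-D_1/2+\epsilon$, and $\mathbf h=(D_1/2,\ 0)^\top$ solves (8). The offset records that node 1 trails node 2 by one round.

## V. Discussion and Future Work

The usual route to Theorem 1 starts from the expansion

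$$\mathbf y^{(t)}=W^t\mathbf y^{(0)}+\sum_{\tau=1}^tW^{t-\tau+1}\boldsymbol\ell^{(\tau)}.$$

It needs a limit theorem for the powers of $W$, in cyclic or Cesàro form if $W$ is periodic. It also needs an almost sure estimate for a sum whose coefficients change with $t$, which the ordinary strong law does not give directly. In Section III a dimension count replaces the first ingredient, and the one-step inequality (10) replaces the second. Apart from Fact 1, which defines $K$, the proof uses only rank–nullity, convexity and monotone convergence.

Assumption 2 played no part in (4). It can also be removed from (5), at the cost of the ordinary strong law. If $K=\infty$, then (4) already gives the limit. Otherwise each $\ell_j$ is integrable, and (6) gives

$$\mathbf v^\top\mathbf y^{(t)}=\mathbf v^\top\mathbf y^{(0)}+\sum_jv_j\sum_{\tau=1}^t\ell_j^{(\tau)}.$$

Hence $\sum_iv_i\big(y_i^{(t)}/t+K\big)\to0$ almost surely. By (7) each term has nonpositive upper limit, so each term tends to zero. This recovers [2, Theorem 1] in full.

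The proof also yields a finite-time bound. By (10) and Markov's inequality,

$$P\Big(q_i^{(t)}(\theta)\ge e^{t\bar a+h_i}\text{ for some }t\ge T\Big)\le\frac{\gamma^T}{1-\gamma}\max_je^{s(y_j^{(0)}-h_j)}.$$

This needs neither bounded likelihood ratios nor aperiodicity. We do not claim that $\gamma$ is optimal, since convexity ignores any gain from independence across nodes. Whether an equally short argument can reach the large deviation exponents of [2], [8] is a question for future work.

## Appendix

If $W$ is read as column-stochastic, the rule printed in [1] is (2) for the matrix $W^\top$, and Theorem 1 applies to that matrix. The next lemma covers the remaining reading, in which the rows of $W$ sum to one and the indices are taken as printed.

**Lemma 1.** *Let Assumptions 1–3 hold, and replace $W_{ij}$ by $W_{ji}$ in (2). Then Theorem 1 holds with $K(\theta,\theta^*)$ replaced at node $i$ by $K_i=v_i\sum_jD_j(\theta)$. Moreover, $K_i\le(\overline W_i/\underline v)\,K(\theta,\theta^*)$.*

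*Proof.* The time reversal $P_{ij}=v_jW_{ji}/v_i$ satisfies Assumption 1, with the same vector $\mathbf v$. The recursion is now $\mathbf y^{(t)}=W^\top(\mathbf y^{(t-1)}+\boldsymbol\ell^{(t)})$. So the variables $y_i^{(t)}/v_i$ satisfy (6) with matrix $P$ and bounded inputs $\ell_j^{(t)}/v_j$. By (7),

$$\limsup_{t\to\infty}\frac{y_i^{(t)}}{t\,v_i}\le-\sum_jD_j(\theta)\quad\text{a.s.}$$

When $\mathbf y^{(0)}$ is finite, changing signs gives the matching lower bound. The statements about $q_i^{(t)}$ follow as in Section III. Finally, $v_i\le\overline W_i$ by (12), and $\sum_jD_j(\theta)\le K(\theta,\theta^*)/\underline v$. ∎

So under this reading too, for priors of full support, (11) holds exactly when its exponent equals the one proved here.
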